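# Affine Reductions of Multiindex Transportation Problems to Planar and Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine which classes of multiindex transportation problems reduce to min-cost flow problems in planar networks and, more generally, in networks without a $K_t$ minor. Capacities, sources and sinks are arbitrary. We require that the network be independent of the objective function and that an affine map turn every admissible flow into an admissible solution. For fixed $t\ge4$, exact reductions of this kind with polynomial size exist precisely for the 1-embedded classes. The obstruction is the $n\times n$ assignment problem, whose smallest exact reduction has $2^{\Theta(n)}$ arcs. Reductions of polynomial size cannot approximate its maximization version with a ratio better than $\sqrt n/\operatorname{polylog}n$, while the ratio $O(\sqrt n)$ is attainable.

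## 1. INTRODUCTION

Many problems of planning and resource distribution ask for a nonnegative array whose partial sums lie between given bounds [1]. These are the multiindex transportation problems. A class of such problems is specified by the family $M$ of index sets over which the sums are taken. General linear programming methods apply to all of them. A reduction to a flow problem is more useful when it exists, because it brings specialized algorithms and often integer solutions [2].

Afraimovich and Prilutskii [1] gave a flow reduction of linear size for every 2-embedded family $M$, that is, for every union of two chains. Afraimovich [3] proved this condition necessary under a scheme in which bounds are copied to arcs and variables are read from arcs. He proposed two directions for further work. One was to find the classes that reduce to tree networks or to planar networks, for which special algorithms are available (see, e.g., [4]). The other was to look for more powerful concepts of reduction. For tree networks, Afraimovich, Katerov and Prilutskii [5] showed that, under their scheme, reducibility holds exactly when $M$ is a chain. We know of no corresponding answer for planar networks.

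The difficulty lies in the two-index case. The usual network of the assignment problem is nonplanar, but a reduction need not resemble that network. It may use many auxiliary arcs and recover each variable as a linear combination of flows. Lower bounds for general linear formulations [6] cannot exclude this, since the assignment problem already has few inequalities.

The closest known results restrict the reduction in other ways. Gurjar et al. [7] showed that crossings in the perfect matching problem cannot be removed by local gadgets, which leaves global constructions open. Fiorini and Pashkovich [8] proved an $\Omega(2^n/\sqrt n)$ bound for representing the assignment problem by a network of any topology with one source, one sink and no capacities. Related bounds are known for tropical circuits, both for exact assignment [9, 10] and for approximate hypergraph matching [11]. These arguments do not cover capacitated networks, in which the assignment problem needs only $O(n^2)$ arcs. A lower bound for such networks has to use their topology.

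In this work we allow arbitrary capacities and an arbitrary affine map from flows to solutions. The network and the map must be independent of the objective function, and every admissible flow must give an admissible solution. Sections 2 and 3 define the problems and the reductions. Section 4 shows that an exact reduction of the assignment problem to a network without a $K_t$ minor needs $\Omega(2^{n/2}n^{-1/4})$ arcs whenever $t\ge4$ and $n\ge32t^2$. Section 5 shows that, for fixed $t$, a reduction with $m$ arcs has approximation ratio $\Omega(\sqrt n/\log^{5/2}(m+n))$. Planar constructions match the first bound up to the constant in the exponent, and the second, at polynomial size, up to the logarithmic factor. Section 6 derives the classification for all $M$. The results use no complexity assumptions.

## 2. MULTIINDEX TRANSPORTATION PROBLEMS

We follow the notation of [3], writing $[s]=\{1,\dots,s\}$. The index $j_l$, $l\in[s]$, ranges over $[n_l]$, where $n_l\ge2$. For $f\subseteq[s]$, put $\bar f=[s]\setminus f$ and $E_f=\prod_{l\in f}[n_l]$. Tuples $F_f\in E_f$ and $F_{\bar f}\in E_{\bar f}$ combine into a full tuple $F_fF_{\bar f}$.

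Let $M\subseteq2^{[s]}$ be nonempty. The class $W(M)$ consists of the problems of optimizing a linear function $(c,x)$ subject to

$$a_{F_{\bar f}}\le\sum_{F_f\in E_f}x_{F_fF_{\bar f}}\le b_{F_{\bar f}},\quad F_{\bar f}\in E_{\bar f},\ f\in M;\qquad x\ge0. \tag{1}$$

The number of variables is $\nu=n_1\cdots n_s$.

**Definition 1** [3]. The family $M$ is *$r$-embedded* if it can be partitioned into at most $r$ chains under inclusion.

The *assignment polytope* $P_n$, $n\ge2$, consists of the nonnegative $n\times n$ matrices whose row and column sums are at most one. Its vertices are the incidence matrices of matchings. We refer to the $n$ rows and $n$ columns together as *lines*. For a matrix $x$, let $\operatorname{mar}x\in\mathbb R^{2n}$ be the vector of its line sums.

A permutation $\sigma$ is regarded as a bijection from rows to columns, and $\langle\sigma,x\rangle=\sum_i x(i,\sigma(i))$. All probabilities and expectations refer to a uniformly random $\sigma$. Logarithms are binary.

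## 3. REDUCTIONS

A *network* is a directed multigraph with real demands $d$ at the vertices and real bounds $\underline y\le\overline y$ on the arcs. Its admissible flows form the polytope

$$Q=\{y\mid\partial y=d,\ \underline y\le y\le\overline y\},$$

where $(\partial y)_v$ is the inflow at $v$ minus the outflow. The *size* of a network is its number of arcs.

Minors, adjacency and connectivity refer to the underlying undirected graph. Throughout, $t\ge4$. Graphs without a $K_4$ minor are planar, and planar graphs have no $K_5$ minor. Graphs on any fixed surface also exclude some $K_t$, even after a bounded number of arbitrary vertices is added.

**Definition 2.** Let $P\subseteq\mathbb R^\nu_+$ be a polytope. A *flow model* of $P$ is a network with $Q\ne\varnothing$ together with an affine map $\pi$ such that $\pi(Q)\subseteq P$. The model is *exact* if $\pi(Q)=P$. It has *ratio* $\alpha$ if

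$$\alpha\max_{y\in Q}(c,\pi(y))\ge\max_{x\in P}(c,x)\quad\text{for all }c\ge0.$$

An exact model turns every linear problem over $P$ into a min-cost flow problem. A reduction in the sense of [3] whose graph and correspondence of arcs do not depend on $c$ is an exact model in which $\pi$ is a coordinate projection. Definition 2 places no limit on the numbers used or on the time spent constructing the model. For this reason the model must not depend on $c$: otherwise one could solve the problem first.

**Remark.** Our lower bounds concern the set $\pi(Q)$, so they hold for every rule, linear or not, that chooses arc costs from $c$. Each bound uses only one flow per permutation, so infinite capacities may be allowed as well.

We first attach a vector of potentials to each vertex. Such potentials were used for uncapacitated networks in [8].

**Lemma 1.** *Consider a $K_t$-minor-free flow model of $P_n$ of size $m$, and put $N=3m+2$. There exist a $K_t$-minor-free digraph $D$ with at most $N$ vertices and at most $N$ arcs, demands $d$, nonnegative $n\times n$ matrices $\Lambda_e$ on the arcs, and vectors $\Phi(v)\in\mathbb R^{2n}$ on the vertices, with the following properties. Write*

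$$Y=\{y\ge0\mid\partial y=d\},\qquad \Lambda(y)=\sum_e y_e\Lambda_e,\qquad \Delta_e=\Phi(v)-\Phi(u)\ \text{ for }e=(u,v).$$

*Then*

(a) *every point of $\pi(Q)$ equals $\Lambda(y)$ for some $y\in Y$;*

(b) *$\Delta_e\ge\operatorname{mar}\Lambda_e$ and $\Delta_e\ne0$ for every arc $e$;*

(c) *$\sum_e y_e\Delta_e=\sum_v d_v\Phi(v)\le\mathbf 1$ for every $y\in Y$.*

**Proof.** Discard isolated vertices. Replace each arc $e=(u,v)$ by a new vertex $z_e$ and arcs $(u,z_e)$ and $(v,z_e)$, carrying $y_e-\underline y_e$ and $\overline y_e-y_e$ respectively. The demand at $z_e$ is $\overline y_e-\underline y_e$, and the old demands change by constants. Also add an isolated arc whose flow is forced to be one. This identifies $Q$ affinely with a set $Y$ of the stated form. Subdividing edges creates no $K_t$ minor, since $t\ge4$.

By linear programming duality, an affine function that is nonnegative on $Y$ agrees on $Y$ with a nonnegative constant plus a nonnegative combination of the $y_e$. The constant can be assigned to the isolated arc. Applying this to each entry of $\pi$ gives matrices $\Lambda_e$ satisfying (a).

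For each line $\kappa$, the maximum of $\sum_e y_e(\operatorname{mar}\Lambda_e)_\kappa$ over $Y$ is at most one. An optimal dual solution is a potential $\Phi_\kappa$ with

$$\Phi_\kappa(v)-\Phi_\kappa(u)\ge(\operatorname{mar}\Lambda_e)_\kappa\ \text{ for all }e=(u,v),\qquad\sum_v d_v\Phi_\kappa(v)\le1.$$

This gives (c) and the inequality in (b).

Finally, contract all arcs with $\Delta_e=0$, adding the demands of merged vertices and deleting loops. Merged vertices have equal potentials, and every removed arc has $\Lambda_e=0$. Hence the properties already obtained are preserved. ∎

The sum of the coordinates of $\Phi$ increases strictly along every arc, so $D$ has no directed cycles.

## 4. EXACT REDUCTIONS OF THE ASSIGNMENT PROBLEM

We will show that in a minor-free digraph some source or sink is cut off from all the others by a few directed paths. In a small exact model, the flow at that vertex would have to avoid these paths for some permutation.

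The first step adapts Andreae's pursuit argument [12], in the form used for colouring numbers in [13]. Distance is measured by the number of directed pieces of a walk, an idea related to Thorup's decomposition of planar digraphs [14]. A single vertex counts as a directed path. A directed path *joins* its two ends, in either order.

**Lemma 2.** *Let $D$ be a $K_t$-minor-free digraph and $T$ a nonempty set of vertices. There exist $u\in T$ and a family $\mathcal P$ of at most $4t^2$ directed paths such that every directed path joining $u$ to another vertex of $T$ meets a member of $\mathcal P$ at a vertex other than $u$.*

**Proof.** A *zigzag* is a walk made of directed paths, its *legs*, each traversed forwards or backwards. It is *shortest* in an induced subgraph $D[C]$ if it has the fewest legs among the zigzags in $D[C]$ with the same ends.

Fix $u\in C$ and a shortest zigzag in $D[C]$. At most four of its legs contain a vertex joined to $u$ by a directed path in $D[C]$. Indeed, if the legs numbered $p<q$ both do, then the $q-p-1$ legs between them can be replaced by two legs through $u$. Hence $q-p\le3$.

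We maintain pairwise disjoint connected vertex sets $C,B_1,\dots,B_r$ such that

— $C$ meets $T$, and all neighbours of $C$ outside $C$ lie in $B_1\cup\dots\cup B_r$;

— every two of these $r+1$ sets are adjacent;

— each $B_i$ is the vertex set of a union of at most $t$ shortest zigzags in $D[C_i]$, for some set $C_i\supseteq C\cup B_i$.

The second condition gives $r+1<t$. Initially $r=0$, and $C$ is a component of $D$ that meets $T$.

At each step, choose $u\in C\cap T$. For each $i$, take a shortest zigzag in $D[C]$ from $u$ to a vertex adjacent to $B_i$. Let $B$ consist of $u$ and the vertices of these zigzags. Then $B$ is connected and adjacent to every $B_i$.

If some component $C'$ of $D[C\setminus B]$ meets $T$, replace $C$ by $C'$ and keep those of $B_1,\dots,B_r,B$ that are adjacent to $C'$. The three conditions persist, with the old $C$ as the set associated with $B$. Since $C$ shrinks, we eventually reach a step at which $C\cap T\subseteq B$.

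Take the vertex $u$ chosen at that step. Let $\mathcal P$ consist of the legs of $B$ that contain a vertex joined to $u$ by a directed path in $D[C]$, together with the legs of each $B_i$ that contain a vertex so joined in $D[C_i]$. There are at most $4t^2$ of them.

Consider a directed path joining $u$ to $v\in T\setminus\{u\}$. If it stays in $C$, then $v\in B$, and $v$ lies on a member of $\mathcal P$. Otherwise, let $w$ be its first vertex outside $C$, counting from $u$. Then $w\in B_i$ for some $i$, and the part between $u$ and $w$ lies in $C_i$. Thus $w$ lies on a member of $\mathcal P$. ∎

**Theorem 1.** *Let $t\ge4$ and $n\ge32t^2$. If a $K_t$-minor-free flow model of $P_n$ has size $m$ and its image contains all permutation matrices, then*

$$(3m+2)^2\ge\frac12\binom n{\lfloor n/2\rfloor}. \tag{2}$$

*On the other hand, $P_n$ has an exact $K_4$-minor-free model of size at most $16^n$ for every $n$.*

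**Proof.** *Lower bound.* Apply Lemma 1. For each $\sigma$, choose $y^\sigma\in Y$ such that $\Lambda(y^\sigma)$ is the matrix of $\sigma$. Then

$$\mathbf 1=\sum_e y^\sigma_e\operatorname{mar}\Lambda_e\le\sum_e y^\sigma_e\Delta_e\le\mathbf 1 .$$

Thus, whenever $y_e^\sigma>0$, we have $\operatorname{mar}\Lambda_e=\Delta_e\ne0$. By nonnegativity, such a matrix $\Lambda_e$ vanishes outside the cells $(i,\sigma(i))$.

Call a directed path with at least one arc a *$\sigma$-path* if $y^\sigma$ is positive on all its arcs. For a $\sigma$-path from $u$ to $v$, the vector $\Phi(v)-\Phi(u)$ is nonnegative and

$$\operatorname{supp}(\Phi(v)-\Phi(u))=X\cup\sigma(X) \tag{3}$$

for a nonempty set $X$ of rows. We call $|X|$ the *order* of the path. A permutation $\sigma$ is *long* if some $\sigma$-path has order $n$.

We first count the long permutations. Put $h=\lfloor n/2\rfloor$. On a $\sigma$-path of order $n$ starting at $u$, let $e$ be the first arc after which the order of the initial part exceeds $h$. Let $X\subset X'$ be the row sets in (3) just before and just after $e$, with $X=\varnothing$ if $e$ is the first arc.

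The pair $(u,e)$ determines $X$, $\sigma(X)$ and $X'$. It also determines $\sigma(i)$ for each $i\in X'\setminus X$, since row $i$ of $\Lambda_e$ has exactly one nonzero entry. Therefore each pair $(u,e)$ accounts for at most $|X|!\,(n-|X'|)!\le h!\,(n-h)!$ permutations, and

$$\Pr[\sigma\text{ is long}]\le N^2\Big/\binom nh. \tag{4}$$

Now let $T=\{v\mid d_v\ne0\}$. This set is nonempty because $\sum_v d_v\Phi(v)=\mathbf 1$. Take $u$ and $\mathcal P$ from Lemma 2. They do not depend on $\sigma$.

Suppose that $d_u<0$. Starting at $u$, follow arcs with positive flow $y^\sigma$ for as long as possible. Since $D$ is acyclic, this gives a $\sigma$-path ending at a vertex of positive demand. By Lemma 2, some vertex $w\ne u$ of this path lies on a path $S\in\mathcal P$. If $\sigma$ is not long, then $\Phi(w)-\Phi(u)$ is nonnegative and has a support of the form (3) with $1\le|X|\le n-1$.

Fix $S\in\mathcal P$. The vectors $\Phi(w)-\Phi(u)$, $w\in S$, are coordinatewise nondecreasing along $S$. The supports of the nonnegative ones therefore form a chain, which has at most one member of size $2r$ for each $r$. A fixed set of size $2r$ has the form $X\cup\sigma(X)$ with probability at most $1/\binom nr$. Consequently,

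$$\Pr[\sigma\text{ is not long}]\le4t^2\sum_{r=1}^{n-1}\binom nr^{-1}\le4t^2\left(\frac2n+\frac{2(n-3)}{n(n-1)}\right)\le\frac{16t^2}n\le\frac12. \tag{5}$$

If $d_u>0$, follow the flow backwards and use the vectors $\Phi(u)-\Phi(w)$. This gives (5) in the same way. Inequalities (4) and (5) imply (2).

*Upper bound.* We build a series-parallel network carrying one unit of flow, with bounds $0$ and $1$ on all arcs. For one row and one column, take two parallel arcs and label one of them by the cell.

For $n\ge2$, split the rows into parts of sizes $h$ and $n-h$. For each corresponding split of the columns, connect the two smaller networks in series. Connect the resulting $\binom nh$ networks in parallel. Let $\pi(y)(i,j)$ be the total flow on the arcs labelled $(i,j)$.

The label sets of the source–sink paths are exactly the matchings, so $\pi(Q)=P_n$. The size satisfies $m(1)=2$ and $m(n)\le2^n m(\lceil n/2\rceil)$. Induction gives $m(n)\le2\cdot16^{n-1}$. ∎

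The lower bound also covers exact models of the polytope of doubly stochastic matrices. Taking $t=\lfloor\sqrt{n/32}\rfloor$ gives the following statement.

**Corollary 1.** *For all sufficiently large $n$, every exact flow model of $P_n$ with at most $2^{0.49n}$ arcs contains a clique minor of order $\lfloor\sqrt{n/32}\rfloor$.*

## 5. APPROXIMATE REDUCTIONS OF THE ASSIGNMENT PROBLEM

In an approximate model, the inequality in Lemma 1(b) can be strict on the arcs in use, and (3) is lost. We therefore compare a flow that is profitable for $\sigma$ with one fixed flow. Their difference decomposes into cycles. A profit in the cell $(i,\sigma(i))$ raises two potentials, and both must come down again before the cycle closes. We charge most of the profit to the arcs on which they come down, and show that each arc can be charged for only a few lines.

We use the path separator theorem of Abraham and Gavoille.

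**Theorem 2** [15]. *For every $t$ there is an integer $k=k(t)$ with the following property. Every connected $K_t$-minor-free undirected graph with positive edge lengths contains at most $k$ paths, arranged in successive groups, such that each path is a shortest path in the graph left after deleting the vertices of the preceding groups. After all the groups are deleted, every component has at most half of the original vertices.*

Fix a $K_t$-minor-free model of $P_n$ and the objects of Lemma 1. Put

$$k=k(t),\qquad L=\log(Nn)\ge2,\qquad\theta=(nL)^{-1/2}.$$

Give each arc the length $\ell(e)=\|\Delta_e\|_1>0$. In this section, paths, cycles and distances ignore the directions of arcs. By Lemma 1(c),

$$\sum_e y_e\ell(e)\le2n,\qquad y\in Y. \tag{6}$$

The next lemma is the usual recursive form of Theorem 2 (cf. [16]).

**Lemma 3.** *There is a family $\mathcal S$ of pairs $(S,C)$, where $C$ is a vertex set and $S$ is a shortest path in $D[C]$, such that*

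(a) *each vertex belongs to $C$ for at most $kL$ pairs;*

(b) *for each nonempty connected vertex set $U$, some pair satisfies $U\subseteq C$ and $U\cap S\ne\varnothing$.*

**Proof.** Apply Theorem 2 to each component of $D$, and recursively to the components that remain. Pair each path with the vertex set of its component minus the preceding groups. A vertex lies in at most $\log N+1\le L$ components of the recursion, which gives (a).

For (b), take the smallest component of the recursion that contains $U$. The paths deleted from it must meet $U$. The first group that meets $U$ provides the required pair. ∎

A *cycle* is a simple cycle with a chosen direction of traversal. Its arcs are *forward* or *backward* according to this direction. Once a base vertex is chosen, we view a cycle as a walk from that vertex to itself. Its subwalks with at least one arc are called *segments*.

A *splitting* of a cycle is a binary tree of segments. The root is the whole cycle, and the leaves are the single arcs. Each nonleaf segment is divided into its two children at an inner vertex. This vertex and the two ends are the *marks* of the segment.

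**Lemma 4.** *Every cycle has a splitting such that*

(a) *each arc lies in at most $kL^2$ nonleaf segments;*

(b) *for each mark $w$ of a nonleaf segment $I$, there is a pair $(S,C)\in\mathcal S$ such that $w\in S$ and all inner vertices of $I$ lie in $C$.*

**Proof.** Apply Lemma 3(b) to the vertex set of the cycle, and choose the base vertex on the resulting path.

Proceeding from the root, assign to each nonleaf segment a pair $(S,C)$ such that $C$ contains all its inner vertices and $S$ contains at least one of them. Use the pair of the parent whenever it qualifies, and otherwise use Lemma 3(b). Divide the segment at a median, in the order along the segment, of its inner vertices on $S$. Each child retains at most half of these as inner vertices.

Every mark of $I$ is the base vertex, or the dividing vertex of $I$ or of an ancestor of $I$. This proves (b).

The nonleaf segments containing a given arc form a chain, and an inner vertex of the smallest is inner in all of them. By Lemma 3(a), at most $kL$ pairs are assigned along this chain. By the halving, each pair is assigned at most $\log N+1\le L$ times. This proves (a). ∎

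Fix such a splitting for every cycle. The next lemma gives each arc a short list of lines that serves all cycles at once.

**Lemma 5.** *Every arc $e$ has a set $H_e$ of at most $48kL^2/\theta$ lines with the following property. Let $I$ be a nonleaf segment in the splitting of any cycle, with $e\in I$ and $\ell(I)\le Nn\,\ell(e)$. If the values of $\Phi_\kappa$ at two marks of $I$ differ by more than $\theta\ell(I)$, then $\kappa\in H_e$.*

**Proof.** Choose an end $z$ of $e$, a pair $(S,C)\in\mathcal S$ with $z\in C$, and a radius $R=2^j\ell(e)$ with integer $0\le j\le\lceil L\rceil$. There are at most $2\cdot kL\cdot2L$ choices. For each choice, let $X$ be the set of vertices of $S$ within distance $R$ of $z$ in $D[C]$. Include $\kappa$ in $H_e$ if

$$|\Phi_\kappa(w)-\Phi_\kappa(z)|>\theta R/4\quad\text{for some }w\in X. \tag{7}$$

Suppose that $X\neq\varnothing$. Since $S$ is a shortest path in $D[C]$, its part between the first and last vertices of $X$ has length at most $2R$. Hence $X\cup\{z\}$ lies in a connected subgraph of total length at most $3R$. Each line satisfying (7) contributes more than $\theta R/4$ to this length. Thus one choice adds at most $12/\theta$ lines, and the bound on $|H_e|$ follows.

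Now let $I$ and $\kappa$ be as in the statement. Take an end $z$ of $e$ that is inner in $I$, and a radius $R$ from the list with $\ell(I)\le R<2\ell(I)$. One of the two marks, say $w$, satisfies

$$|\Phi_\kappa(w)-\Phi_\kappa(z)|>\theta\ell(I)/2>\theta R/4.$$

For the pair given by Lemma 4(b), the part of $I$ between $z$ and $w$ lies in $D[C]$. So $w\in X$, and (7) holds. ∎

We next define test matrices with entries in $[0,1]$. For vertices $u,v$, put $\Psi_{uv}(i,j)=1$ if both the row $\kappa=i$ and the column $\kappa=j$ satisfy

$$\Phi_\kappa(v)-\Phi_\kappa(u)>\theta\|\Phi(v)-\Phi(u)\|_1,$$

and put $\Psi_{uv}(i,j)=0$ otherwise. For an arc $e$, put

$$\Psi_e(i,j)=\min\left\{1,\frac{\Lambda_e(i,j)}{\theta\ell(e)}\right\}.$$

The entries of each test matrix sum to at most $\theta^{-2}=nL$. Call $\sigma$ *typical* if $\langle\sigma,\Psi\rangle\le7L$ for every test matrix $\Psi$.

**Lemma 6.** *A random permutation is typical with probability at least $1-1/n$.*

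**Proof.** A given set of $r\le n$ cells belongs to $\sigma$ with probability at most $(n-r)!/n!\le(\mathrm e/n)^r$, where $\mathrm e$ is Euler's number. Since $2^a\le1+a$ on $[0,1]$, expanding the product gives

$$\mathbf E\,2^{\langle\sigma,\Psi\rangle}\le\mathbf E\prod_i\bigl(1+\Psi(i,\sigma(i))\bigr)\le\sum_{r\ge0}\frac{(nL)^r}{r!}\Bigl(\frac{\mathrm e}n\Bigr)^r=\exp(\mathrm eL)\le2^{4L}.$$

By Markov's inequality, each test fails with probability at most $2^{-3L}=(Nn)^{-3}$. There are at most $N^2+N\le N^3$ tests. ∎

Define the *charge* of an arc by

$$g_\sigma(e)=\sum_{i:\ i\in H_e,\ \sigma(i)\in H_e}\bigl(\Delta_e(i)+\Delta_e(\sigma(i))\bigr),$$

where $i$ ranges over rows and $\Delta_e(\kappa)$ is the coordinate of $\Delta_e$ for the line $\kappa$. The set $H_e$ does not depend on $\sigma$. A fixed line is matched to a line of $H_e$ with probability at most $|H_e|/n$, so

$$\mathbf E\,g_\sigma(e)\le\frac{48kL^2}{\theta n}\,\ell(e). \tag{8}$$

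**Lemma 7.** *Let $\sigma$ be typical, and let $Z$ be a cycle with forward arcs $Z^+$ and backward arcs $Z^-$. Then*

$$\sum_{e\in Z^+}\langle\sigma,\Lambda_e\rangle\le\Bigl(28k\theta L^3+\frac1n\Bigr)\ell(Z)+\sum_{e\in Z^-}g_\sigma(e).$$

**Proof.** For a row $i$ and a segment $I$ from $u$ to $v$, put

$$r_i(I)=\sum_{e\in I\cap Z^+}\Lambda_e(i,\sigma(i)),\qquad \beta_i(I)=\sum_{e\in I\cap Z^-}\bigl(\Delta_e(i)+\Delta_e(\sigma(i))\bigr),$$

$$\delta_i(I)=\min\{\Phi_i(v)-\Phi_i(u),\ \Phi_{\sigma(i)}(v)-\Phi_{\sigma(i)}(u)\}.$$

We have to bound $\sum_i r_i(Z)$. Summing the increments of either potential along $I$ and using Lemma 1(b), we obtain

$$r_i(I)\le\delta_i(I)+\beta_i(I). \tag{9}$$

Say that row $i$ is *active* on a nonleaf segment $I$ if $\delta_i(J)>\theta\ell(I)$ for some child $J$ of $I$. If this child runs from $u$ to $v$, then $\ell(I)\ge\|\Phi(v)-\Phi(u)\|_1$, so $\Psi_{uv}(i,\sigma(i))=1$. As $\sigma$ is typical, at most $14L$ rows are active on any one segment.

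Write $\widehat J$ for the parent of a segment $J$. For each row $i$, partition the arcs of $Z$ into the maximal segments on which $i$ is active and the remaining single arcs. We bound the two kinds of parts separately.

(1) Let $J$ be a maximal segment on which $i$ is active. If $J$ is the root, then $\delta_i(J)=0$, and (9) gives $r_i(J)\le\beta_i(J)$. Otherwise $i$ is not active on $\widehat J$, and (9) gives

$$r_i(J)\le\theta\ell(\widehat J)+\beta_i(J).$$

For a fixed $J$, the first term occurs for at most $14L$ rows.

(2) Let $e$ be a remaining arc. A backward arc contributes nothing. If $e$ is forward, then $\Lambda_e(i,\sigma(i))\le\delta_i(e)\le\theta\ell(\widehat e)$, because $i$ is not active on $\widehat e$. Together with $\ell(\widehat e)\ge\ell(e)$, this implies

$$r_i(e)\le\theta\ell(\widehat e)\,\Psi_e(i,\sigma(i)).$$

For a fixed $e$, these terms sum over the rows to at most $7L\theta\ell(\widehat e)$.

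Apart from the terms $\beta_i$, each segment $J$ other than the root thus contributes at most $14L\theta\ell(\widehat J)$. Every parent has two children. By Lemma 4(a), these contributions total at most

$$28L\theta\sum_{I\text{ nonleaf}}\ell(I)\le28k\theta L^3\ell(Z).$$

In the terms $\beta_i$, each pair of a backward arc $e$ and a row $i$ occurs at most once. Hence $e$ contributes at most $\ell(e)$ in all. The arcs with $\ell(e)<\ell(Z)/(Nn)$ therefore contribute at most $\ell(Z)/n$ together.

For any other backward arc $e$, the pair $(e,i)$ occurs only if $i$ is active on a segment $I$ containing $e$. Here $\ell(I)\le\ell(Z)\le Nn\,\ell(e)$, so Lemma 5 shows that both $i$ and $\sigma(i)$ belong to $H_e$. The contribution of $e$ is thus at most $g_\sigma(e)$. ∎

**Theorem 3.** *Let $t\ge4$ and $n\ge2$. If a $K_t$-minor-free flow model of $P_n$ has size $m$ and ratio $\alpha$, then*

$$\alpha\ge\frac{\sqrt n}{214\,k(t)\log^{5/2}\bigl((3m+2)n\bigr)}. \tag{10}$$

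*On the other hand, $P_n$ has a $K_4$-minor-free model of size $O(n^3)$ and ratio $O(\sqrt n)$.*

**Proof.** *Lower bound.* Let $\operatorname{val}(\sigma)=\max_{y\in Q}\langle\sigma,\pi(y)\rangle$. By Lemma 1(a), choose $y^\sigma\in Y$ with $\langle\sigma,\Lambda(y^\sigma)\rangle=\operatorname{val}(\sigma)$. Fix $y^0\in Y$ independently of $\sigma$.

The difference $y^\sigma-y^0$ is a signed circulation. By flow decomposition [2], it is a sum of cycles $Z$ with weights $\lambda_Z\ge0$, whose forward arcs have $y_e^\sigma>y_e^0$ and whose backward arcs have $y_e^\sigma<y_e^0$. Nonnegativity of the two flows and (6) give

$$\sum_{Z:\,e\in Z^-}\lambda_Z\le y^0_e,\qquad\sum_Z\lambda_Z\ell(Z)=\sum_e|y^\sigma_e-y^0_e|\,\ell(e)\le4n.$$

For typical $\sigma$, Lemma 7 now yields

$$\operatorname{val}(\sigma)\le\langle\sigma,\Lambda(y^0)\rangle+112k\theta L^3n+4+\sum_e y^0_e\,g_\sigma(e).$$

All terms on the right are nonnegative for every $\sigma$. The first has expectation at most one, since the entries of $\Lambda(y^0)$ sum to at most $n$. By (6) and (8), the last has expectation at most $96kL^2/\theta$. Since $\operatorname{val}(\sigma)\le n$, Lemma 6 shows that atypical permutations contribute at most one to $\mathbf E\operatorname{val}(\sigma)$. Therefore

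$$\mathbf E\operatorname{val}(\sigma)\le6+112k\theta L^3n+96kL^2/\theta=6+208kL^{5/2}\sqrt n\le214kL^{5/2}\sqrt n.$$

For every $\sigma$, the maximum of $\langle\sigma,x\rangle$ over $P_n$ is $n$, so $\operatorname{val}(\sigma)\ge n/\alpha$. This proves (10).

*Upper bound.* We use universal hashing [17]. Take a prime $p$ with $\sqrt{2n}\le p=O(\sqrt n)$. Label the rows by distinct pairs $(i_1,i_2)\in\mathbb F_p^2$, and label the columns in the same way. For each $(a,b)\in\mathbb F_p^2$, partition the cells $(i,j)$ into blocks according to the value of $(i_1+ai_2,\ j_1+bj_2)$.

For each block of each partition, create two vertices with zero demand. Join them by one arc for each cell of the block and by one return arc. Give all arcs the bounds $0$ and $p^{-3}$. This network has no $K_4$ minor and has at most $p^2n^2+p^4=O(n^3)$ arcs. Let $\pi(y)(i,j)$ be the total flow on the arcs of the cell $(i,j)$. A line meets at most $p$ blocks in each of the $p^2$ partitions, so $\pi(Q)\subseteq P_n$.

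Consider a matching that is optimal for a given $c\ge0$. Any two of its cells share a block in at most one partition. Hence each of its cells is the only matching cell of its block in at least $p^2-n\ge p^2/2$ partitions. In each such case, send $p^{-3}$ through the arc of that cell and the return arc. Every cell of the matching receives at least $1/(2p)$, so the model has ratio $2p$. ∎

**Corollary 2.** *For fixed $t\ge4$ and $0<\varepsilon\le1/2$, every $K_t$-minor-free flow model of $P_n$ with ratio $O(n^{1/2-\varepsilon})$ has $2^{\Omega(n^{2\varepsilon/5})}$ arcs.*

## 6. REDUCIBILITY CONDITIONS FOR MULTIINDEX PROBLEMS

By a flow model of a feasible system (1) we mean a flow model of its solution set. The first part of the next theorem is the known tree construction (cf. [5]), included for completeness.

**Theorem 4.** *Let $M\subseteq2^{[s]}$ be nonempty, and let $t\ge4$.*

(1) *If $M$ is 1-embedded, then every feasible system (1) has an exact $K_4$-minor-free flow model of size at most $3\nu$.*

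(2) *If $M$ is not 1-embedded, then for every $n\ge2$ there is a system (1) with $\nu=2^{s-2}n^2$ variables, zero lower bounds, and upper bounds in $\{0,1,n\}$, with the following property. Every $K_t$-minor-free flow model of it with size $m$ and ratio $\alpha$ satisfies (10). If the model is exact and $n\ge32t^2$, it also satisfies (2).*

**Proof.** *First part.* Write $M=\{f_1,\dots,f_r\}$ with $f_1\subset\dots\subset f_r$. The constraints of each $f_i$ partition the variables, and each partition refines the next. Since all $n_l\ge2$, there are at most $2\nu$ constraints.

Create a vertex for each constraint and one further vertex $o$, all with zero demand. Each constraint vertex receives one arc, which has the bounds of that constraint. The arc comes from the containing constraint of the next partition, or from $o$ in the case of $f_r$. Each variable becomes an arc from its $f_1$-constraint to $o$, with lower bound zero and the upper bound of that constraint.

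The admissible flows, restricted to the variable arcs, are exactly the solutions of (1). Deleting $o$ leaves a forest, so the network has no $K_4$ minor.

*Second part.* Choose incomparable $f,g\in M$, and renumber the indices so that $1\in f\setminus g$ and $2\in g\setminus f$. Put $n_1=n_2=n$ and $n_l=2$ for $l>2$. Set all lower bounds to zero.

Every constraint of $g$ fixes $j_1$. Give it upper bound one if all its other fixed indices equal one, and upper bound zero otherwise. Treat the constraints of $f$ in the same way, with $j_2$ in place of $j_1$. Give all remaining constraints upper bound $n$.

Let $P$ be the resulting polytope, and let $\rho(x)$ be the $n\times n$ matrix obtained by summing $x$ over $j_3,\dots,j_s$. The constraints of $g$ bound the row sums of $\rho(x)$ by one, and those of $f$ do the same for the column sums. Conversely, placing a matrix of $P_n$ in the cells with $j_3=\dots=j_s=1$ gives a point of $P$. Thus $\rho(P)=P_n$.

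Composing a flow model of $P$ with $\rho$ gives a flow model of $P_n$ on the same network. Exactness is preserved. The ratio is also preserved, because $\rho$ has nonnegative coefficients. Theorems 1 and 3 now apply. ∎

**Corollary 3.** *Fix a nonempty $M$ and $t\ge4$. The following conditions are equivalent:*

(a) *$M$ is 1-embedded;*

(b) *all feasible systems of $W(M)$ have exact planar flow models of size $O(\nu)$;*

(c) *all of them have exact $K_t$-minor-free flow models of size $2^{o(\sqrt\nu)}$;*

(d) *for some $\varepsilon>0$, all of them have $K_t$-minor-free flow models of size polynomial in $\nu$ and ratio $O(\nu^{1/4-\varepsilon})$.*

In particular, a family $M$ that is 2-embedded but not 1-embedded has exact models of linear size in general networks [1], yet needs $2^{\Omega(\sqrt\nu)}$ arcs in the worst case in planar networks.

## 7. CONCLUSION

We have answered the question of planar reducibility raised in [3] for all reductions in which the network is independent of the objective function and admissible flows are mapped affinely to admissible solutions. At polynomial size, planar networks, and networks excluding any fixed $K_t$ with $t\ge4$, represent the same classes $W(M)$ as the tree construction does. Allowing any constant approximation ratio adds no further class.

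For fixed $t$, the smallest exact model of the assignment problem has size $2^{\Theta(n)}$, and the best ratio attainable at polynomial size is $\sqrt n$ up to a polylogarithmic factor. The assignment problem is itself a flow problem, so general min-cost flow cannot be planarized by such reductions with a polynomial increase in size. These bounds concern what a network can represent. They do not bound running times, and they do not cover procedures that build the network from the costs or decode the flow nonlinearly.

Two quantitative questions remain. The order of the clique minor forced in exact models of polynomial size lies between $\Omega(\sqrt n)$ and $O(n)$. The correct power of the logarithm in (10) is also unknown.
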